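# CONVERGENCE OF THE DC PROXIMAL POINT ALGORITHM FORCED BY ONE COMPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal point algorithm for a DC function $g-h$ treats $g$ and $h$ in separate steps. We ask when one of the two functions makes every bounded sequence of iterates converge, whatever the other may be. Throughout, $h$ is finite and the step sizes lie in a compact subinterval of $(0,\infty)$. For semialgebraic components we give the complete list. In particular, a closed convex semialgebraic feasible set forces convergence in concave programming if and only if it is polyhedral or at most two-dimensional. We then consider arbitrary convex bodies. Smooth bodies and strictly convex bodies of dimension at least three never force convergence, and a prism $C\times[0,1]$ does so exactly when $C$ is a polytope. The convex hull of the Apollonian gasket in $R^3$, however, does force convergence.

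*Key words:* DC function, Proximal point algorithm, Concave programming, Convergence of iterates, Convex body, Apollonian gasket.

## 1. Introduction

We study the problem

$$\min_{x\in R^n}\ f(x)=g(x)-h(x), \tag{1.1}$$

where $g$ belongs to the set $\Gamma_0$ of proper lower semicontinuous convex functions and $h:R^n\to R$ is convex. Sun, Sampaio and Candido [20] proposed the following method. We use it with fixed bounds $0<c\le\bar c<\infty$ on the step sizes.

**Algorithm 1.1.**

*Step 1.* Choose $x_0$ and put $k=0$.

*Step 2.* Choose $c_k\in[c,\bar c]$ and $w_k\in\partial h(x_k)$.

*Step 3.* Put $x_{k+1}=(I+c_k\partial g)^{-1}(x_k+c_kw_k)$.

*Step 4.* Stop if $x_{k+1}=x_k$. If not, increase $k$ by one and go to Step 2.

A sequence produced in this way is called a *run*, and a run that stops is counted as convergent. With $d_k=x_{k+1}-x_k$, Step 3 says that

$$u_{k+1}:=w_k-d_k/c_k\in\partial g(x_{k+1}). \tag{1.2}$$

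When $g$ is the indicator function $\delta_C$ of a closed convex set, (1.1) is the concave program $\max_C h$, and the method becomes

$$x_{k+1}=\mathrm{Proj}_C(x_k+c_kw_k). \tag{1.3}$$

Cluster points of bounded runs are critical (see [20], and also [13] [6]). Convergence of the whole sequence, for this method and its relatives, is usually derived from a Kurdyka–Łojasiewicz inequality [2] [3] [9] [11] [10] [15]. That hypothesis concerns a function built from both $g$ and $h$. Yet the algorithm uses the two functions separately, and one of them, such as the feasible set in (1.3), is often known much better than the other. It is therefore natural to ask whether one component alone can guarantee convergence.

**Definition 1.2.** The function $g\in\Gamma_0$ *forces convergence* if every bounded run converges for every finite convex $h$. The finite convex function $h$ *forces convergence* if every bounded run converges for every $g\in\Gamma_0$. A closed convex set $C$ forces convergence if $g=\delta_C$ does.

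Two kinds of earlier results bear on this question. Polyhedral data give finite termination of the convex proximal point algorithm [19] and of the DC algorithm without proximal term [17]. In the other direction, gradient descent on a smooth function may fail to converge [16] [1], and further nonconvergent methods are constructed in [5]. In those examples the data are designed for the purpose. Here one component is prescribed, and it may be degenerate or have no second-order regularity.

We obtain the following answers.

- We list all semialgebraic $g$ and all semialgebraic $h$ that force convergence. In each remaining case convergence fails with a $C^\infty$ second component (Theorem 3.2).
- No smooth body and no strictly convex body of dimension at least three forces convergence. A single $h$ gives failure from an open set of starting points, for all step sizes in $[c,\bar c]$ and all choices of extreme subgradients (Corollary 4.4).
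- For an arbitrary convex body $C$, the prism $C\times[0,1]$ forces convergence if and only if $C$ is a polytope (Theorem 4.6).
- The convex hull of the Apollonian gasket on the unit sphere of $R^3$ forces convergence, although its extreme points form a connected fractal (Corollary 5.3).

A *continuum* is a nonempty compact connected set. It is *nondegenerate* if it has more than one point. We shall use the following standard facts.

**Proposition 1.3.** (cf. [20]) *Every run satisfies*

$$f(x_{k+1})\le f(x_k)-\|d_k\|^2/c_k. \tag{1.4}$$

*Let $\{x_k\}$ be a bounded run that does not stop, let $\Omega$ be its set of cluster points, and let $f^*=\lim f(x_k)$. Then:*

1. *$d_k\to0$, the sequence $\{w_k\}$ is bounded, and $\Omega$ is a continuum.*
2. *If $(z,w)$ is a cluster point of $\{(x_k,w_k)\}$, then $w\in\partial g(z)\cap\partial h(z)$ and $f(z)=f^*$.*
3. *$f(x_k)>f^*$ for all $k$, so no iterate belongs to $\Omega$.*

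*Proof.* Inequality (1.4) is [20, (3.3)]. Since $f$ is bounded below on bounded sets, it gives $d_k\to0$, and hence $\Omega$ is connected. The $w_k$ are bounded because $h$ is finite. Along the subsequence in part 2 we have $(x_{k+1},u_{k+1})\to(z,w)$, and subdifferentials have closed graphs. Moreover $g(x_{k+1})\le g(z)+\langle u_{k+1},x_{k+1}-z\rangle$, so $g(x_{k+1})\to g(z)$ by lower semicontinuity. Part 3 follows from the strict decrease in (1.4). ∎

The paper is arranged as follows. Section 2 gives sufficient conditions for convergence. Section 3 shows that they account for all semialgebraic cases. Section 4 constructs nonconvergent runs on convex bodies that need not be semialgebraic, and Section 5 treats the Apollonian body. Section 6 contains some applications.

## 2. Convergence of the Algorithm

In this section we prove convergence at polyhedral points and in low dimensions. We begin with a restriction on the subdifferentials that a run can meet.

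**Lemma 2.1.** *In a bounded run that does not stop, no set occurs infinitely often among the sets $\partial g(x_k)$.*

*Proof.* Suppose that $\partial g(x_{k+1})=A$ for infinitely many $k$, and let $(z,w)$ be a cluster point of $(x_k,w_k)$ along these indices. Since $A$ is closed, (1.2) gives $w\in A$. For any such $k$ we then have

$$g(z)\ge g(x_{k+1})+\langle w,z-x_{k+1}\rangle,\qquad h(x_{k+1})\ge h(z)+\langle w,x_{k+1}-z\rangle .$$

Adding these inequalities gives $f(x_{k+1})\le f(z)=f^*$, contrary to Proposition 1.3. ∎

A convex function is *polyhedral at $z$* if it agrees near $z$ with a polyhedral convex function. The next theorem is a local form of the classical results for polyhedral problems [17] [19].

**Theorem 2.2.** *Let $z$ be a cluster point of a bounded run. If $g$ is polyhedral at $z$, the run stops. If $h$ is polyhedral at $z$, the run converges. Consequently, a component forces convergence if its non-polyhedral points contain no nondegenerate continuum.*

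*Proof.* A polyhedral function has only finitely many different subdifferentials, so the first assertion follows from Lemma 2.1.

Let $h$ be polyhedral at $z$, and suppose that the run does not stop. We have $\partial h(x)\subset\partial h(z)$ on a ball centered at $z$. If $x_k$ lies in this ball, then (1.2) and $w_k\in\partial h(z)$ give

$$c_k^{-1}\langle d_k,z-x_{k+1}\rangle\ge g(x_{k+1})-g(z)-\langle w_k,x_{k+1}-z\rangle\ge f(x_{k+1})-f^*>0 .$$

Hence $\|x_{k+1}-z\|\le\|x_k-z\|$. The distances to $z$ are therefore eventually nonincreasing, and $x_k\to z$.

Finally, the cluster set of a bounded nonconvergent run is a nondegenerate continuum. ∎

In low dimensions some curvature is harmless.

**Theorem 2.3.** *The function $g$ forces convergence in each of the following cases:*

1. *$\dim\operatorname{dom}g\le1$;*
2. *$g=p+\delta_C$, where $p$ is a maximum of finitely many affine functions and $C$ is a closed convex set of dimension two.*

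*Proof.* From $x_1$ on, a run lies in the affine hull of $\operatorname{dom}g$, and it is a run for the restrictions of $g$ and $h$ to this hull. We may thus assume that the hull is $R^n$. Suppose that a bounded run does not converge.

In case 1, $\Omega$ is a nondegenerate interval. It then contains an iterate, contrary to Proposition 1.3.

In case 2, $\partial g$ takes finitely many values on the interior of $C$. By Lemma 2.1, all late iterates lie on the curve $\partial C$. The nondegenerate continuum $\Omega\subset\partial C$ contains a relatively open arc of this curve, so it again contains an iterate. ∎

## 3. Semialgebraic Components

In this section we show that Section 2 covers every semialgebraic component that forces convergence. The idea of following an oscillating curve by means of a flat perturbation goes back to [16] [1]. The difficulty here is to preserve convexity when the prescribed Hessian has rank one. We overcome it by using a partial derivative of the prescribed function as a coordinate.

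**Lemma 3.1.** *Let $m\ge2$, and let $\varphi$ be convex and $C^\infty$ near $0\in R^m$ with $\nabla^2\varphi(0)\ne0$. Let $\Phi(\xi,\xi')\in R^m$ be $C^\infty$ near $(0,0)$ with $\Phi(\xi,\xi)=0$, and let $\sigma\in\{1,-1\}$. Then every neighborhood of $0$ contains a nonconvergent sequence of distinct points $\xi_k$ such that*

$$\nabla\psi(\xi_k)=\nabla\varphi(\xi_k)+\Phi(\xi_k,\xi_{k+\sigma}),\qquad k\ge1, \tag{3.1}$$

*for some $C^\infty$ convex function $\psi:R^m\to R$.*

*Proof.* We may assume $\partial_1^2\varphi(0)>0$. Then

$$t=\partial_1\varphi(\xi)-\partial_1\varphi(0),\qquad y=(\xi_2,\dots,\xi_m)$$

are coordinates near a small closed ball $B$ centered at $0$. For $\xi\in B$ and $v=(v_1,v')$, put $Q=\langle\nabla^2\varphi(\xi)v,v\rangle$. There is a constant $K$ such that

$$|\langle\nabla t,v\rangle|\le K\sqrt Q,\qquad \|v\|\le K(\sqrt Q+\|v'\|),\qquad |\langle\nabla^2t\,v,v\rangle|\le K\sqrt Q\,\|v\| . \tag{3.2}$$

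The first estimate is the Cauchy–Schwarz inequality for $\nabla^2\varphi$. The second follows from the first because $\partial_1t>0$ on $B$. The third is Glaeser's inequality [7]. Indeed, its left side is $|\partial_1Q|$, and Taylor's formula gives $0\le Q+\theta\,\partial_1Q+O(\theta^2\|v\|^2)$ for small $\theta$. One takes $\theta=\pm\kappa\sqrt Q/\|v\|$ with a small fixed $\kappa$; when $Q=0$, also $\partial_1Q=0$.

Suppose that a function $P(t,y)$ satisfies, at some point of $B$,

$$P_{yy}=2qI,\qquad |P_t|,\ |P_{tt}|,\ \|P_{ty}\|\le\omega .$$

By the chain rule and (3.2), there is a constant $K_1$, depending only on $K$, such that

$$\langle\nabla^2(\varphi+P)v,v\rangle\ge Q+2q\|v'\|^2-K_1\omega\,(Q+\sqrt Q\,\|v'\|).$$

This is nonnegative provided that

$$K_1\omega\le\tfrac12,\qquad K_1^2\omega^2\le4q. \tag{3.3}$$

For $t>0$ put

$$q(t)=e^{-1/t},\qquad s(t)=r\sin(1/t)\,e_*,\qquad P_0=q(t)\|y-s(t)\|^2,$$

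where $e_*\in R^{m-1}$ is a unit vector and $0<r\le1$. For $t\le1$, the derivatives of $P_0$ of types $t$, $tt$ and $ty$ are bounded by $K_2t^{-4}q$, with $K_2$ independent of $r$. Let $\omega=(K_2+1)t^{-4}q$. Both $\omega$ and $\omega^2/q$ tend to zero with $t$. We can therefore shrink $B$ so that $t\le1$ on $B$ and (3.3) holds wherever $t>0$. Now fix $r$ so small that the point $\gamma(t)$ with coordinates $(t,s(t))$ lies in the interior of $\frac13B$ for small $t$.

Define

$$b(t)=\Phi\big(\gamma(t),\gamma(t-\sigma e^{-2/t})\big).$$

Each derivative of $\gamma$ grows at most like a power of $1/t$, and $\Phi$ vanishes on the diagonal. Hence $b$ and each of its derivatives is $O(t^{-N}e^{-2/t})$ for some $N$.

Write $b(t)$, as a covector at $\gamma(t)$, in the form $b_0\,dt+\langle b_1,dy\rangle$. The functions $b_0,b_1$ obey the same kind of bounds. Multiply them by $\chi(t/\tau)$, where $\chi$ is smooth, equals $1$ on $(-\infty,\frac12]$ and vanishes on $[1,\infty)$. The bounds remain valid uniformly for small $\tau$. Put

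$$P_1=\int_0^t\big(b_0+\langle b_1,s'\rangle\big)+\langle b_1(t),y-s(t)\rangle .$$

This function is affine in $y$. Its derivatives of types $t$, $tt$ and $ty$ vanish for $t\ge\tau$, and they are bounded by $q$ for $t\le\tau$ if $\tau$ is small.

Let $P=P_0+P_1$ for $t>0$ and $P=0$ for $t\le0$. Then $P$ is $C^\infty$, and $\varphi+P$ is convex on $B$ by (3.3). Direct differentiation gives $\nabla P(\gamma(t))=b(t)$ for $0<t\le\tau/2$.

To obtain a function on $R^m$, multiply $\varphi+P$ by a cutoff that equals $1$ on $\frac23B$ and is supported inside $B$. Then add a large multiple of a smooth convex function that vanishes on $\frac13B$ and has positive definite Hessian outside it. The result $\psi$ is smooth and convex, and it equals $\varphi+P$ on $\frac13B$.

Finally, start from a small $t_0>0$ and define $t_k$ by $t_{k+\sigma}=t_k-\sigma e^{-2/t_k}$. For either sign, $t_k$ decreases to zero and $1/t_{k+1}-1/t_k\to0$. Thus $\sin(1/t_k)$ does not converge, and $\xi_k=\gamma(t_k)$ has the required properties. ∎

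We can now give the classification.

**Theorem 3.2.**

1. *A semialgebraic $g\in\Gamma_0$ forces convergence if and only if either $\dim\operatorname{dom}g\le1$, or $g=p+\delta_C$, where $p$ is a maximum of finitely many affine functions and the closed convex set $C$ is polyhedral or two-dimensional.*
2. *A finite convex semialgebraic $h$ forces convergence if and only if $n=1$ or $h$ is polyhedral.*

*In every other semialgebraic case there is a bounded nonconvergent run with $c_k\equiv c$ for which the other component is finite, convex and $C^\infty$.*

*Proof.* Sufficiency follows from Theorems 2.2 and 2.3. For necessity we use the standard stratification results of [4]. A semialgebraic function on an open set, or a semialgebraic hypersurface, is $C^\infty$ on a dense open semialgebraic subset, and this subset has finitely many components.

Consider part 1. We work in the affine hull of $\operatorname{dom}g$, since an example there extends to $R^n$ by composing $h$ with the orthogonal projection. So let $\operatorname{dom}g$ have interior points, with $n\ge2$.

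Suppose first that $g$ is smooth near an interior point and has nonzero Hessian there. Apply Lemma 3.1 at this point with $\varphi=g$, $\sigma=1$ and

$$\Phi(\xi,\xi')=\nabla\varphi(\xi')-\nabla\varphi(\xi)+(\xi'-\xi)/c. \tag{3.4}$$

Then (3.1) is precisely (1.2) for $h=\psi$ and $x_k=\xi_k$.

Otherwise $g$ is affine on each component of a dense open semialgebraic subset of its domain. These finitely many affine functions are minorants of $g$. Their maximum $p$ equals $g$ on that subset, and hence on the interior of the domain. Since $g$ is closed and convex, $g=p+\delta_C$ with $C=\overline{\operatorname{dom}g}$. It remains to treat $n\ge3$ and non-polyhedral $C$.

If the second fundamental form of $\partial C$ vanished at all smooth points, finitely many supporting hyperplanes would cover $\partial C$, and $C$ would be polyhedral. Hence the form is nonzero on an open smooth piece of $\partial C$. Finitely many hyperplanes cannot cover this piece, so it contains a point near which $p$ equals an affine function $p_0$.

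In orthonormal coordinates $(\xi,\zeta)\in R^{n-1}\times R$ at that point, $C$ is locally $\{\zeta\ge\varphi(\xi)\}$ with $\nabla^2\varphi(0)\ne0$. Apply Lemma 3.1 with $\sigma=1$ and

$$\Phi(\xi,\xi')=\lambda(\xi,\xi')\nabla\varphi(\xi')-\nabla\varphi(\xi)+\frac{\xi'-\xi}{c},\qquad \lambda(\xi,\xi')=1+\frac{\varphi(\xi')-\varphi(\xi)}{c},$$

in a neighborhood where $\lambda>0$. Put $h=p_0+\psi(\xi)-\zeta$ and $x_k=(\xi_k,\varphi(\xi_k))$. Then

$$\nabla h(x_k)-d_k/c=\nabla p_0+\lambda(\xi_k,\xi_{k+1})\big(\nabla\varphi(\xi_{k+1}),-1\big)\in\partial g(x_{k+1}),$$

so $\{x_k\}_{k\ge1}$ is a bounded nonconvergent run.

For part 2, let $n\ge2$ and let $h$ be non-polyhedral. As above, $h$ has a smooth point with nonzero Hessian. Apply Lemma 3.1 with $\varphi=h$, $\sigma=-1$ and (3.4). For $g=\psi$ we obtain $\nabla g(\xi_k)=\nabla h(\xi_{k-1})-(\xi_k-\xi_{k-1})/c$, which is (1.2). ∎

## 4. General Convex Bodies

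The proof above needs several derivatives of the boundary. In this section we replace it by a construction that needs none. We arrange the values of $h$ as a maze which an ascending sequence can traverse only by oscillating.

Let $C\subset R^n$ be a *convex body*, that is, a compact convex set with interior points, and let $S$ be the unit sphere. For $\nu\in S$ and $x\in\partial C$ put

$$\ell_\nu(\cdot)=\langle\nu,\cdot\rangle-\max_{y\in C}\langle\nu,y\rangle,\qquad F(\nu)=\{y\in C:\ell_\nu(y)=0\},\qquad N(x)=\{\nu\in S:x\in F(\nu)\}.$$

For sets, $F(\cdot)$ and $N(\cdot)$ denote unions. Both maps are upper semicontinuous and send compact sets to compact sets. The values of $N$ are connected, so $N$ also preserves connectedness.

A run of (1.3) with $x_0\in C$ is called *extreme* if each $w_k$ is an extreme point of $\partial h(x_k)$. A *polygon* in $S$ is a path made of finitely many great-circle arcs. The first lemma shows that the normal can be moved along a polygon at arbitrarily small cost.

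**Lemma 4.1.** *For every polygon in $S$ and every $\varepsilon>0$, there are points $\nu_0,\dots,\nu_J$ on the polygon, beginning and ending at its end points, such that*

$$\sum_{j<J}\ \max_{x\in F(\nu_j)}\big(-\ell_{\nu_{j+1}}(x)\big)<\varepsilon .$$

*Proof.* It suffices to treat one arc of length at most $\pi/2$, from $\nu$ to $\nu+e$. Put

$$v_j=\nu+je/J,\qquad \nu_j=v_j/\|v_j\|,\qquad \mu_j=\min_{F(\nu_j)}\langle e,\cdot\rangle .$$

Then $\|v_j\|\ge\frac12$. Let $x\in F(\nu_j)$, and let $y\in F(\nu_{j+1})$ attain $\mu_{j+1}$. Since $\langle v_j,y-x\rangle\le0$,

$$-\ell_{\nu_{j+1}}(x)\le2\langle v_{j+1},y-x\rangle\le\frac2J\langle e,y-x\rangle\le\frac2J(\mu_{j+1}-\mu_j).$$

The sum is therefore at most $2\|e\|\operatorname{diam}(C)/J$. ∎

The next lemma builds a function that is high on prescribed sets $R_m$, low on prescribed sets $M_m$, and traps no extreme run away from a prescribed set of faces.

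**Lemma 4.2.** *Let $T,\Lambda_1,\Lambda_2,\dots$ be nonempty compact subsets of $S$ with union $\Lambda$, and let $R_m,M_m$ be compact subsets of $C$. Assume that:*

- *any two points of $\Lambda_m$ are joined by a polygon in $\Lambda_m$, and $\Lambda_m\cap\Lambda_{m+1}\ne\emptyset$;*
- *$\max_{\nu\in\Lambda_m}\operatorname{dist}(\nu,T)\to0$;*
- *$R_m\subset F(\Lambda_m)$ and $M_m\cap F(\Lambda)=\emptyset$.*

*Given numbers $\delta_m>0$, there are a 1-Lipschitz convex function $h$ and relatively open sets $V_m\supset R_m$ in $C$ such that every extreme run has the following properties:*

1. *$w_k\in\Lambda$ and $\operatorname{dist}(x_k,F(T))\to0$;*
2. *after entering $V_m$, the run avoids $M_m$ and its steps are shorter than $\delta_m$.*

*Here a run that stops is continued as a constant sequence.*

*Proof.* The set $\Lambda$ is compact. We can therefore choose $\eta_m$ strictly decreasing to zero such that $\bar c\,\eta_m\le\delta_m^2$ and $\ell_\nu\le-\eta_m$ on $M_m$ for all $\nu\in\Lambda$. Put $\theta_m=(\eta_m-\eta_{m+1})/3$, and choose $\nu^{(m)}\in\Lambda_m\cap\Lambda_{m+1}$.

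By compactness there is a finite set $Z_m\subset\Lambda_m$ with $\max_{\nu\in Z_m}\ell_\nu>-\theta_m$ on $R_m$. For $m>1$ we include $\nu^{(m-1)}$ in $Z_m$. Join each point of $Z_m$ to $\nu^{(m)}$ by a polygon in $\Lambda_m$. Along each polygon, Lemma 4.1 gives a finite chain of pairs $(\beta_j,\nu_j)$ such that

$$-\eta_m+\theta_m=\beta_0<\dots<\beta_J<-\eta_m+2\theta_m,\qquad \beta_{j+1}+\ell_{\nu_{j+1}}>\beta_j\ \text{ on }F(\nu_j). \tag{4.1}$$

Let $\mathcal P$ consist of all these pairs, for all $m$, together with $\{0\}\times T$. This set is compact. Define

$$h(x)=\max_{(\beta,\nu)\in\mathcal P}\big(\beta+\ell_\nu(x)\big),\qquad V_m=\{x\in C:h(x)>-\eta_m\}.$$

Then $h\le0$ on $C$, $R_m\subset V_m$, and $M_m\cap V_m=\emptyset$. Part 2 follows from (1.4).

For every $(\beta,\nu)\in\mathcal P$ with $\beta<0$ we have

$$h>\beta\quad\text{on }F(\nu). \tag{4.2}$$

If the pair has a successor in its chain, this is (4.1). The last pair of a chain of stage $m$ has $\nu=\nu^{(m)}$, and stage $m+1$ contains a pair with the same $\nu$ and a larger $\beta$.

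The set $\partial h(x)$ is the convex hull of the vectors $\nu$ whose pairs are active at $x$. Thus, in an extreme run, some pair $(\beta^{k},w_k)\in\mathcal P$ is active at $x_k$. Let $(z,\beta,\nu)$ be a cluster point of $(x_k,\beta^{k},w_k)$. The pair $(\beta,\nu)$ is active at $z$, and (1.2) with $d_k\to0$ gives $z\in F(\nu)$. Hence $h(z)=\beta$. By (4.2), $\beta=0$ and $\nu\in T$. This proves part 1. ∎

A *maximal face* is a maximal convex subset of $\partial C$; it always has the form $F(\nu)$. We call it *isolated* if it meets no other maximal face. Any set $F(\nu)$ that meets an isolated maximal face is contained in that face.

**Theorem 4.3.** *Let $C$ be a convex body in $R^n$, $n\ge3$. Suppose that some continuum $K_0\subsetneq\partial C$ is a union of two or more isolated maximal faces. Then there are a 1-Lipschitz convex function $h$ and a nonempty relatively open subset of $C$ from which no extreme run converges.*

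*Proof.* The set $T_0=N(K_0)$ is a continuum with $F(T_0)=K_0$, so $T_0\ne S$. Let $O$ be a component of $S\setminus T_0$, and put

$$T=S\setminus O,\qquad K=F(T),\qquad \rho(x)=\operatorname{dist}(x,K).$$

The set $T$ is a continuum, because it is $T_0$ together with the other components. Each $N(x)$ lies entirely in $O$ or entirely in $T$. Therefore $F(O)\cap K=\emptyset$.

The boundary $\partial O\subset T_0$ contains normals of two different isolated faces. Suppose instead that $\partial O\subset N(G)$ for one such face $G\subset K_0$. The set $\partial C\setminus G$ is connected, since radial projection from an interior point carries $G$ onto a convex subset of an open hemisphere. Thus $S\setminus N(G)=N(\partial C\setminus G)$ is connected. It meets $O$ and misses $\partial O$, so it lies in $O$. This is impossible, because $K_0$ contains a second face.

Hence two points of $\partial O$ expose faces $F^0,F^1$ with $\operatorname{dist}(F^0,F^1)>5\delta$ for some $\delta>0$. Take a point of $O$ close to each of them, and follow a shortest arc from it to $T$, omitting the end point. This gives arcs $A^0,A^1\subset O$ such that $F(A^i)$ lies within distance $\delta$ of $F^i$. The distance to $T$ decreases to zero along each arc.

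The sets

$$O_\varepsilon=\{\nu\in O:\operatorname{dist}(\nu,T)<\varepsilon\}$$

are connected. Indeed, $O_\varepsilon$ is the intersection of two connected open sets that cover $S$, and $H_1(S)=0$, so the Mayer–Vietoris sequence applies. This is where we need $n\ge3$.

Start with $\varepsilon_1=s_0=1$. For $m=1,2,\dots$ make the following choices in order, where $i(m)\in\{0,1\}$ is the parity of $m$.

1. Choose $0<r_m<s_{m-1}/2$ so small that $R_m=\{x\in\partial C:r_m\le\rho(x)\le2r_m\}$ is nonempty and $N(R_m)\subset O_{\varepsilon_m}$.
2. Choose $e_m^i\in A^i\cap O_{\varepsilon_m}$ for $i=0,1$. Choose a connected finite union of closed caps $G_m\subset O_{\varepsilon_m}$ that contains these two points and $N(R_m)$.
3. If $m>1$, let $\Lambda_{m-1}$ be the union of $G_{m-1}$ and the part of $A^i$ between $e_{m-1}^i$ and $e_m^i$, where $i=i(m-1)$.
4. Choose $s_m>0$ such that $\rho>2s_m$ on $F(\Lambda_1\cup\dots\cup\Lambda_{m-1}\cup G_m)$.
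5. Choose $0<\varepsilon_{m+1}<\varepsilon_m/2$ such that $\rho<s_m$ on $F(O_{\varepsilon_{m+1}})$.

Put

$$M_m=\{x\in C:\ s_m\le\rho(x)\le2s_m,\ \ \operatorname{dist}(x,F^{i(m)})\ge2\delta\}.$$

By choice 4, this set misses $F(G_m)$ and $F(\Lambda_j)$ for $j<m$. By choice 5, it misses $F(\Lambda_j)$ for $j>m$. It also misses $F(T)$ and $F(A^{i(m)})$. We may therefore apply Lemma 4.2, and we take $\delta_m=\min(c,r_{m+1})$.

Suppose that an extreme run is in $V_m\cap\{\rho>2s_m\}$. Its later steps are shorter than $c$, while $\|w_k\|=1$, so all later iterates lie on $\partial C$. The numbers $\rho(x_k)$ tend to zero and change by less than $r_{m+1}$ at each step. The run must therefore visit the band $\{s_m\le\rho\le2s_m\}$. Since it avoids $M_m$, it does so within distance $2\delta$ of $F^{i(m)}$. For the same reason it must visit $R_{m+1}$, which is contained in $V_{m+1}\cap\{\rho>2s_{m+1}\}$.

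The bands are pairwise disjoint. By induction, an extreme run starting in $V_1\cap\{\rho>2s_1\}$ comes within $2\delta$ of each of $F^0$ and $F^1$ infinitely often. This starting set is relatively open and contains $R_1$. ∎

**Corollary 4.4.** *The conclusion of Theorem 4.3 holds for a convex body $C\subset R^n$, $n\ge3$, in either of the following cases:*

1. *its maximal faces are pairwise disjoint, as happens when $C$ is strictly convex or smooth (has a unique unit normal at each boundary point);*
2. *some nondegenerate continuum in $\partial C$ meets no segment of $\partial C$.*

*Proof.* In case 1, take a path $A\subset\partial C$ that starts in a maximal face $G$, leaves it, and stays close to it. Then $K_0=F(N(A))$ is a continuum made of at least two maximal faces. By upper semicontinuity it stays close to $G$, so $K_0\ne\partial C$.

In case 2, each point of the continuum is an isolated maximal face. If the continuum is all of $\partial C$, replace it by an arc. ∎

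To treat prisms we need to know that the property passes to sections.

**Lemma 4.5.** *If a convex body $C$ forces convergence and an affine subspace $L$ meets its interior, then $C\cap L$ forces convergence in $L$.*

*Proof.* Assume that $0\in L$ and $B(0,r)\subset C\subset B(0,R)$, and let $\Pi$ be the orthogonal projection onto $L$. Consider a run in $C\cap L$ for a function $h'$, with vectors $w_k'$ and $u_{k+1}'$ as in (1.2).

By the sum rule for normal cones [18], $u'_{k+1}=\Pi u_{k+1}$ for some normal $u_{k+1}$ to $C$ at $x_{k+1}$. Moreover

$$r\|u_{k+1}\|\le\langle u_{k+1},x_{k+1}\rangle\le R\|u'_{k+1}\| .$$

Thus $\|u_{k+1}-u'_{k+1}\|\le M$ for some $M$. The same sequence is then a run in $C$ for $h=h'\circ\Pi+M\operatorname{dist}(\cdot,L)$, with $w_k=w_k'+u_{k+1}-u'_{k+1}$. ∎

**Theorem 4.6.** *For a convex body $C$, the prism $C\times[0,1]$ forces convergence if and only if $C$ is a polytope.*

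*Proof.* Sufficiency follows from Theorem 2.2. For necessity we use Klee's theorem [8]: a convex body is a polytope if all its two-dimensional sections through a fixed interior point are polygons. By Lemma 4.5, it is then enough to treat $D\times[0,1]$, where the planar convex body $D$ is not a polygon.

Such a body has infinitely many exposed points. Write $e(\theta)=(\cos\theta,\sin\theta)$. After a reflection if necessary, there are angles $\theta_j\uparrow\theta_\infty<\theta_1+\pi/2$ for which the vectors $e(\theta_j)$ expose distinct points $v_j$. For $i<j$, let $[v_i,v_j]$ be the boundary arc formed by the faces with normal angles in $[\theta_i,\theta_j]$. The face exposed by $e(\theta_\infty)$ lies beyond all these arcs.

Let $T=\{(e(\theta_\infty),0)\}$. Let $\Lambda_m$ consist of the arc $\{(e(\theta),0):\theta_{4m}\le\theta\le\theta_{4m+1}\}$ followed by two short great-circle arcs. These lead from $(e(\theta_{4m+1}),0)$, through the direction of $(e(\theta_{4m+2}),(-1)^m/m)$, to $(e(\theta_{4m+4}),0)$. Except at its two ends, this second part exposes only points of the top of the prism when $m$ is even, and only points of the bottom when $m$ is odd. Put

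$$R_m=[v_{4m},v_{4m+1}]\times[0,1],\qquad M_m=\big([v_{4m+2},v_{4m+3}]\times J_m\big)\cup\big([v_1,v_2]\times[0,1]\big),$$

where $J_m=[0,\frac23]$ for even $m$ and $J_m=[\frac13,1]$ for odd $m$. The hypotheses of Lemma 4.2 hold. Choose $\delta_m<c/2$ so small that a sequence on $\partial D$ with steps shorter than $\delta_m$ cannot jump over any of the arcs $[v_1,v_2]$, $[v_{4m+2},v_{4m+3}]$ and $[v_{4m+4},v_{4m+5}]$.

Consider an extreme run that has reached $R_m$. The planar part of each $w_k$ has norm at least $\frac12$, so the planar parts of all later iterates lie on $\partial D$. They avoid $[v_1,v_2]$ and approach the face exposed by $e(\theta_\infty)$. Hence they visit $[v_{4m+2},v_{4m+3}]$, and at that moment the last coordinate is outside $J_m$. The run also reaches $R_{m+1}$.

Thus, along an extreme run starting in $R_1$, the last coordinate is infinitely often above $\frac23$ and infinitely often below $\frac13$. ∎

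## 5. The Apollonian Body

The preceding results might suggest that a body of dimension three cannot force convergence once its non-polyhedral points contain a curve. In this section we show that it can.

Let $S$ be the unit sphere of $R^3$, and let

$$B_i=\{x\in S:\langle e_i,x\rangle>\alpha_i\},\qquad \|e_i\|=1,\quad 0<\alpha_i<1,$$

be a sequence of pairwise disjoint open caps. Slicing them off the unit ball leaves the convex body

$$C=\{x:\ \|x\|\le1,\ \langle e_i,x\rangle\le\alpha_i\ \text{ for all }i\}. \tag{5.1}$$

Put $X=S\setminus\bigcup_iB_i$, and let $D_i$ be the closed flat disc bounded by the circle $\partial B_i$.

**Lemma 5.1.** *We have $\partial C=X\cup\bigcup_iD_i$ and $C=\operatorname{conv}X$. The function $\delta_C$ is polyhedral at every point of $C\setminus X$. If $\nu\in N(x)$, then either $\nu=x$, or $x\in D_i$ and $\nu\in B_i$ for some $i$.*

*Proof.* Since $\alpha_i\to1$, the cutting planes form a locally finite family in the open unit ball. If $\|x\|<1$ and $\langle e_i,x\rangle\ge\alpha_i$, then $x/\|x\|\in B_i$, so this happens for at most one $i$. This proves the first assertions, and it shows that $N(x)=\{e_i\}$ in the relative interior of $D_i$.

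Now let $x\in X$ and $\nu\in N(x)$ with $\nu\ne x$. The open cap $\{y\in S:\langle\nu,y\rangle>\langle\nu,x\rangle\}$ is connected and misses $X$, so it lies in a single $B_i$. It contains $\nu$, and $x$ lies in its closure. ∎

For a finite index set $I$, the closures of the components of $S\setminus\bigcup_{i\in I}\overline{B_i}$ are called *cells*. There are finitely many cells, and they cover $S\setminus\bigcup_{i\in I}B_i$. Two cells can meet only at a point where two of these caps are tangent. We call the family of caps *finitely ramified* if $I$ can be chosen so that all cells have arbitrarily small diameter.

**Theorem 5.2.** *If the closed caps $\overline{B_i}$ are pairwise disjoint, the body (5.1) does not force convergence. If the family of caps is finitely ramified, it does.*

*Proof.* In the first case the maximal faces are the discs $D_i$ and the points of $X$ that lie on no disc. They are pairwise disjoint, so Corollary 4.4 applies.

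In the second case, suppose that a run does not converge, and let $h^*=\lim h(x_k)$. By Theorem 2.2, $\Omega\subset X$, so $\|x_k\|\to1$. Choose $I$ so that every cell has diameter less than $\operatorname{diam}\Omega$. By Lemma 2.1, all late iterates lie on $\partial C$ and avoid the relative interiors of the discs $D_i$, $i\in I$. Thus the points $\hat x_k=x_k/\|x_k\|$ eventually lie in the cells. We shall show that a passage from one cell to another requires more increase of $h$ than remains available.

Choose $z_0\in\Omega$ that lies in exactly one cell $\Delta$. Some point of $\Omega$ is outside $\Delta$. Hence there is a sequence of pairs $j\le k$, with $j\to\infty$, such that

$$x_j\to z_0,\qquad \hat x_j,\dots,\hat x_k\in\Delta,\qquad \hat x_{k+1}\notin\Delta .$$

After passing to a subsequence, $\hat x_{k+1}$ lies in a fixed cell $\Delta'$ and $x_k\to p\in\Delta\cap\Delta'$. We may also assume that the sets $\{\hat x_j,\dots,\hat x_k\}$ converge in the Hausdorff metric. Since the steps tend to zero, their limit is a continuum $\Gamma\subset\Omega\cap\Delta$ containing $z_0$ and $p$.

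The point $p$ is a point of tangency of two caps with indices in $I$, say $B_1$ and $B_2$. Project $S$ onto its tangent plane at $p$, and take coordinates $(s,t)$ with the $s$-axis tangent to both circles. Near $p$, the complement of $B_1\cup B_2$ consists of two cusps, on which $t=O(s^2)$. We may assume that $\Delta$ contains the cusp $s\ge0$ and $\Delta'$ contains the cusp $s\le0$.

Let $\rho=s(\hat x_k)$. Then $\rho\to0$, and $\rho>0$ because $x_k\ne p\in\Omega$. Since $s(\hat x_{k+1})<0$, inequality (1.4) gives

$$h^*-h(x_k)\ge\|d_k\|^2/\bar c\ge\kappa\rho^2 \tag{5.2}$$

for a constant $\kappa>0$.

For an upper bound we first make a geometric observation:

$$\text{every cap other than }B_1,B_2\text{ within distance }O(\rho)\text{ of }p\text{ has radius }O(\rho^2). \tag{5.3}$$

Indeed, a cap of sufficiently small radius $r$ must fit into a cusp, so $r=O((r+\rho)^2)$ and hence $r=O(\rho^2)$. The remaining caps are finite in number, and they stay at positive distance from $p$.

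Fix a late exit index $k$. Since $\Gamma$ is connected, it contains a point of the cusp with $s=\rho$. By the boundary bumping theorem [14], it contains a nondegenerate subcontinuum $\Gamma'$ within distance $\rho^2$ of that point.

We claim that some $z\in\Gamma'$ has a neighborhood in which all late iterates avoid $D_1\cup D_2$. If $\Gamma'$ has a point off the circles $\partial B_1$ and $\partial B_2$, we take that point. Otherwise $\Gamma'$ is an arc of one of them, say $\partial B_1$, and we take $z$ in the interior of this arc. No iterate lies on the arc, because the arc belongs to $\Omega$. Late iterates avoid the relative interior of $D_1$, and $z\notin D_2$. This proves the claim.

By Lemma 5.1 and (5.3), the unit normals at all late iterates sufficiently close to $z$ lie within $O(\rho^2)$ of $z$. Choose a cluster point $(z,w)$ of $\{(x_l,w_l)\}$. Then $w\in\partial h(z)$, and $w$ is a limit of the normals $u_{l+1}$ at such iterates. Therefore

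$$w=\|w\|z+O(\rho^2),$$

where the constant is uniform because $\{w_l\}$ is bounded.

The point $x_k$ lies in $X$ or on a disc of radius $O(\rho^2)$. Hence $1-\|x_k\|^2=O(\rho^4)$ and $\|z-x_k\|=O(\rho^2)$. Since $h(z)=h^*$, convexity gives

$$h^*-h(x_k)\le\langle w,z-x_k\rangle=\frac{\|w\|}{2}\Big(\|z-x_k\|^2+1-\|x_k\|^2\Big)+O(\rho^4)=O(\rho^4).$$

This contradicts (5.2) as $\rho\to0$. ∎

The Apollonian packing starts from four congruent, mutually tangent caps. At each stage a new cap is inscribed in every remaining curvilinear triangle. These triangles are the cells, and it is classical that their diameters tend to zero uniformly. The residual set $X$ is the Apollonian gasket, a continuum of Hausdorff dimension about $1.3057$ [12].

**Corollary 5.3.** *Let $C\subset R^3$ be the convex hull of the Apollonian gasket. Then the iteration (1.3) converges for every finite convex $h$, every starting point, every choice of subgradients and all step sizes $c_k\in[c,\bar c]$.*

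**Remarks.**

1. The non-polyhedral points of this body are exactly the points of the gasket. Thus the sufficient condition in Theorem 2.2 is not necessary in dimension three.
2. Tangency is essential. If every Apollonian cap is shrunk about its center, by however little, the first part of Theorem 5.2 applies.

## 6. Some Applications

### 6.1. Concave Programming

By Theorem 3.2, a closed convex semialgebraic set forces convergence of (1.3) if and only if it is polyhedral or has dimension at most two. Bounded runs on boxes, simplices and planar sets therefore need no hypothesis on the finite convex objective.

For a circular cylinder, a Lorentz cone of dimension at least three, or a positive semidefinite cone of order at least two, even a $C^\infty$ convex objective can produce a bounded nonconvergent run. The cylinder also shows that a product of two sets that force convergence need not do so.

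### 6.2. Power-Type Iterations

For $h(x)=\langle x,Qx\rangle$ with $Q$ positive definite, (1.3) on the unit sphere is a shifted power method [20]. One may ask whether its convergence survives a change of objective or of norm.

In the plane it survives every finite convex objective and every norm, by Theorem 2.3. For the $\ell_1$ and $\ell_\infty$ balls in any dimension, every run stops, by Theorem 2.2. For every smooth or strictly convex norm on $R^n$, $n\ge3$, Corollary 4.4 gives a convex objective whose extreme runs fail to converge from an open set of starting points. This includes all $\ell_p$ norms with $1<p<\infty$.

## 7. Conclusion

We have determined when one component forces bounded runs of the DC proximal point algorithm to converge, for step sizes bounded above and away from zero, in two classes: semialgebraic components and prisms over arbitrary convex bodies. We have also excluded all smooth bodies and all strictly convex bodies of dimension at least three.

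We have not characterized all convex bodies that force convergence. Theorem 5.2 shows that such a characterization must include fractal bodies and must take account of the way in which their faces touch.
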